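# Estimating Gaussian Mixing Measures in High Dimension – Minimax Rates for Geodesic and Sliced Optimal Transport Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian mixture can be summarized by a point estimate of its mixing measure, judged by a transport loss on the manifold of means and covariances. We determine how accurate such an estimate can be when the dimension $d$ grows with the sample size $n$. The mixture has at most $k\ge2$ components with unknown, unequal covariances, and its atoms lie in a log-Euclidean geodesic ball of radius $R$. We assume no separation and no lower bound on the weights. Up to constants depending on $k$ and $R$, the minimax risk is
$$\min\{1,\ (d^2/n)^{1/4}+n^{-1/(8k-4)}\}$$
in the geodesic Wasserstein distance of order $1\le p\le2$ and in the mixture Wasserstein distance. For $d\le n$ we also obtain the minimax rates of the three sliced losses of Nguyen and Mueller (2024). The proof shifts the variance of a one-dimensional slice by a high-rank functional of the covariance, and shows that the data still control the moments of the shifted slice. We make no claim of computational efficiency.

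## 1 Introduction

We find the optimal rate for estimating the mixing measure of a high-dimensional Gaussian mixture in which each component has its own covariance. The number of components is bounded, and the atoms are confined to a ball in the metric that defines the loss.

The question comes from Nguyen and Mueller (2024). They summarize a mixture posterior by a single mixing measure, from which a density and a partition follow. They place the atoms $(\mu,\Sigma)$ on a product manifold with the log-Euclidean metric, and motivate sliced transport losses by their scalability in dimension. Their paper leaves open how well a mixing measure can be learned in this geometry.

For location mixtures with known covariance, the univariate rate is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Doss et al. (2023) proved that the $d$-dimensional rate is $(d/n)^{1/4}+n^{-1/(4k-2)}$. With an unknown common covariance, Bui (2026) obtained $(d/n)^{1/(4k)}$ for the distribution of the means. With unequal covariances, Moitra and Valiant (2010) gave polynomial sample bounds, and Hardt and Price (2015) gave tight bounds for two components under a coordinatewise loss. For general $k$, the fixed-dimensional rate is $n^{-1/(8k-4)}$; see Nguyen et al. (2026) and the study of the same model in arXiv:2612.49006. Ashtiani et al. (2020) showed that the density can be learned at rate $d/\sqrt n$ up to logarithms.

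Combining the last two rates suggests that accuracy $\epsilon$ costs $d^2\epsilon^{-(8k-4)}$ observations. We show that, for small $\epsilon$, the necessary and sufficient sample size is instead of order
$$d^2\epsilon^{-4}+\epsilon^{-(8k-4)}.$$
In particular, the univariate rate persists up to $d=n^{(k-1)/(2k-1)}$, although the model has order $d^2$ parameters.

The rate has the same form as that of Doss et al. (2023), and we follow their two-stage plan: locate a small linear space near the atoms, then estimate the coordinates in it. Their second stage projects the data, which gives a Gaussian mixture in bounded dimension. That step fails here. Two covariances at Frobenius distance one may differ by only $O(d^{-1/2})$ on every subspace of bounded dimension. A quadratic statistic detects the difference, but it does not follow a Gaussian mixture. Approximating it by one is costly, because moment errors enter through a root of order $4k-2$.

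Our substitute is the *shifted slice*. It is an exact univariate Gaussian mixing measure, although it need not arise from any projection of the data. The guiding idea, that high-rank quadratic forms behave like new independent variables, is familiar from commutative algebra (Ananyan and Hochster, 2020). Differential operators on Gaussian generating functions were used by Liu and Moitra (2021). The dimension-free estimates in Lemma 2 and Propositions 2 and 3 are, to our knowledge, new.

Section 2 states the results. Section 3 develops shifted slices, Section 4 constructs the estimator, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Point estimation of Gaussian mixing measures

### 2.1 Problem Setup

Fix $k\ge2$ and $R>0$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $k$ and $R$. For $\theta=(\mu,\Sigma)$ and $\theta'=(\mu',\Sigma')$, the geodesic distance is
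$$d_\Theta(\theta,\theta')=\big(|\mu-\mu'|^2+\|\log\Sigma-\log\Sigma'\|_F^2\big)^{1/2}.$$
Let $\Theta$ be the closed ball of radius $R$ about $(0,I_d)$, and let $\mathcal G$ be the set of probability measures on $\Theta$ with at most $k$ atoms. We observe $Y_1,\dots,Y_n$ i.i.d. from $F_G=\int\mathcal N(\mu,\Sigma)\,dG$. The minimax risk of a loss $\mathcal D$ is
$$\mathcal R(\mathcal D)=\inf_{\widehat G}\sup_{G\in\mathcal G}\mathbb E_G\,\mathcal D(\widehat G,G).$$

Write $S=\Sigma-I$. On $\Theta$ we have $\|S\|_F\lesssim1$ and
$$d_\Theta(\theta,\theta')\asymp|\mu-\mu'|+\|S-S'\|_F\asymp W_2\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big).\tag{1}$$
Indeed, all eigenvalues lie in $[e^{-R},e^R]$, and Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. The covariance part of the last distance is $\min_O\|\Sigma^{1/2}-\Sigma'^{1/2}O\|_F$ over orthogonal $O$.

We write $\Pi_V$ for the orthogonal projection onto $V$, $\Pi_V^\perp=I-\Pi_V$, and $\|T\|$ for the Euclidean norm of a tensor.

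### 2.2 Transport Losses and Their Minimax Rates

On $\mathcal G$, let $W_p$ be the Wasserstein distance with ground metric $d_\Theta$. Let $\mathrm{MW}_2$ be the mixture Wasserstein distance of Delon and Desolneux (2020), whose ground metric is the last one in (1).

**Theorem 1.** *For all $n,d\ge1$ and $1\le p\le2$,*
$$\mathcal R(W_p)\asymp\mathcal R(\mathrm{MW}_2)\asymp\min\big\{1,\ (d^2/n)^{1/4}+n^{-1/(8k-4)}\big\}.$$

The three losses of Nguyen and Mueller (2024) have the form $\{\mathbb E\,W_p^p(P\sharp G,P\sharp G')\}^{1/p}$ for a random real-valued map $P$:

- vectorized $\mathrm{SW}_p$ uses $P=\langle e,(\mu,\operatorname{vec}\Sigma)\rangle$;
- $\text{Mix-SW}_p$ uses $P=\omega_1v^\top\mu+\omega_2\operatorname{tr}(A\log\Sigma)$;
- $\text{SMix-W}_p$ uses $P=\omega_1v^\top\mu+\frac12\omega_2\log(v^\top\Sigma v)$.

Here $e,\omega,v,A$ are independent and uniform on the unit spheres of $\mathbb R^{d(d+1)}$, $\mathbb R^2$, $\mathbb R^d$ and the symmetric matrices with Frobenius norm.

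**Theorem 2.** *For $d\le n$ and $1\le p\le2$, we have $\mathcal R(\mathrm{SW}_p)\asymp\mathcal R(W_p)/d$ and*
$$\mathcal R(\text{Mix-SW}_p)\asymp\mathcal R(\text{SMix-W}_p)\asymp d^{-1/2}\big\{(d/n)^{1/(4k)}+n^{-1/(8k-4)}\big\}.$$

One estimator attains all these rates. The upper bounds are proved in Appendix A.6 and the lower bounds in Appendix A.7.

Nguyen and Mueller report the posterior draw with the smallest total distance to the other draws. This summary inherits the rates on average over the prior.

**Corollary 1.** *Let $d\le n$ and let $\mathcal D$ be any loss above. Draw $G$ from any prior on $\mathcal G$. Given the data, let each of $G_1,\dots,G_M$ have the posterior distribution, and let $i^\star$ minimize $\sum_j\mathcal D(G_i,G_j)$. Then $\mathbb E\,\mathcal D(G_{i^\star},G)\lesssim\mathcal R(\mathcal D)$. For some prior, every estimator has Bayes risk $\gtrsim\mathcal R(\mathcal D)$.*

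See Appendix A.8 for the proof.

## 3 Shifted Slices of Gaussian Mixing Measures

### 3.1 Univariate Slices

Define $h_\ell$ by $e^{a\zeta+c\zeta^2/2}=\sum_\ell h_\ell(a,c)\zeta^\ell$. For a finitely supported signed measure $\gamma$ on $\mathbb R^2$, put $m_\ell(\gamma)=\int h_\ell\,d\gamma$. The coordinate $c$ is a variance up to an additive constant, and may be negative. We use the metric
$$\rho\big((a,c),(a',c')\big)=|a-a'|+|c-c'|^{1/2}.$$

**Proposition 1.** *Let $\gamma,\gamma'$ be probability measures on a bounded set $K\subset\mathbb R^2$ with at most $N\ge2$ support points in total. Put $q=2N-2$. Some coupling $\pi$ of $\gamma$ and $\gamma'$ satisfies*
$$\int\rho^q\,d\pi\le C_{N,K}\max_{\ell\le q}|m_\ell(\gamma-\gamma')|.$$

Inequalities of this kind underlie the fixed-dimensional work cited in Section 1, and we claim no novelty for this one. Appendix A.1 gives a proof that allows arbitrary weights.

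### 3.2 Shifting the Variance

For a signed measure $\nu$ on $\Theta$, define symmetric moment tensors $M_\ell(\nu)$ by
$$Q_\ell(z)=\langle M_\ell(\nu),z^{\otimes\ell}\rangle=\int h_\ell(z^\top\mu,z^\top Sz)\,d\nu.$$

**Definition 1.** For $z\in\mathbb R^d$ and a linear functional $\varphi$, the *shifted slice* is the map
$$P_{z,\varphi}(\mu,\Sigma)=\big(z^\top\mu,\ z^\top Sz+\varphi(S)\big).$$

Let $S_1,\dots,S_{2k}$ be symmetric operators on a Euclidean space $E$, with span $\mathcal M$. Consider polynomials
$$f(x)=F\big(\lambda(x),x^\top S_1x,\dots,x^\top S_{2k}x\big),\tag{2}$$
where $\lambda$ is a list of at most $2k(k^2+1)$ real linear forms. We always carry the polynomial $F$ along with $f$. For a linear functional $\varphi$ on $\mathcal M$, let $\partial_\varphi f$ be obtained by differentiating $F$ in its last $2k$ arguments, in the direction $(\varphi(S_j))_j$. If $\nu$ has at most $2k$ atoms, then $Q_\ell$ has the form (2), and Taylor's formula gives
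$$m_\ell(P_{z,\varphi}\sharp\nu)=\sum_{i\le\ell/2}\frac{\partial_\varphi^iQ_\ell(z)}{i!}.\tag{3}$$

For $*\in\{\mathrm{op},F\}$, let $\tau_r^*(A)$ be the $\|\cdot\|_*$-distance from $A$ to the matrices of rank at most $r$. One small subspace captures the low-rank part of a whole space of matrices.

**Lemma 1.** *Let $\mathcal S$ be a space of symmetric matrices of dimension at most $m$. For each $r$ and $*$ there is a subspace $V$, with $\dim V\le mr$, such that $\|A\Pi_V^\perp\|_*\le m\,\tau_r^*(A)$ for all $A\in\mathcal S$.*

Fix $D=4k(k^2+3)$. The next lemma bounds the formal derivative $\partial_\varphi$ by ordinary derivatives.

**Lemma 2.** *Let $f$ have the form (2).*

*(i) If $|\varphi|\le\tau_D^*$ on $\mathcal M$, then $|\partial_\varphi f(x)|\le\frac12\|\nabla^2f(x)\|_*$ at every real or complex $x$.*

*(ii) There is a subspace $V_E\subset E$, depending only on $\mathcal M$ and of dimension at most $2kD$, such that $\varphi(A)=\operatorname{tr}(A\Pi_{E\ominus V_E})$ satisfies*
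$$\big|\partial_\varphi f(x)-\tfrac12\operatorname{tr}\nabla^2f(x)\big|\lesssim\|\nabla^2f(x)\|_{\mathrm{op}}.$$

Both lemmas are proved in Appendix A.2.

### 3.3 Locating the Atoms

A preliminary estimate $G_0$ may be far from $G$ in transport distance. It nevertheless identifies small linear spaces near the atoms of $G$.

**Proposition 2.** *Each $G_0\in\mathcal G$ determines a subspace $V\subset\mathbb R^d$ and a space $\mathcal L$ of symmetric matrices, both of dimension $\lesssim1$, with the following property. Suppose $G\in\mathcal G$ and $\nu=G-G_0$ satisfies*
$$\max_{\ell\le2k}\sup_{|z|\le1}|Q_\ell(z)|\le\varepsilon_1\lesssim1,\qquad\|M_4(\nu)\|\le\varepsilon_2.$$
*Then*
$$\int|\Pi_V^\perp\mu|^2\,dG\lesssim\varepsilon_1^{1/k},\qquad\int\operatorname{dist}_F(S,\mathcal L)^2\,dG\lesssim\varepsilon_1^{1/k}+\varepsilon_2.$$

The proof is in Appendix A.3. We will take $\varepsilon_1\approx\sqrt{d/n}$ and $\varepsilon_2\approx d/\sqrt n$. It is essential that the larger error $\varepsilon_2$ appears without a $k$-th root.

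### 3.4 Slicing Along Known Subspaces

It remains to resolve the coordinates in $\mathcal L$, jointly with the means. This requires moments of shifted slices to accuracy nearly $n^{-1/2}$.

**Definition 2.** For a subspace $H\subset\mathbb R^d$ and $1\le w\le d$, let $\mathcal T(H,w)$ consist of the tensors of order at most $4k-2$ that are sums of at most $2k(4k-2)!$ terms of the following kind. Each term is a scalar times a tensor product of vectors in $H$ and matrices in $H\otimes H$ of rank at most $w$, with the indices in any order.

This set is a union of boundedly many images of $\mathbb R^N$, with $N\lesssim1+w\dim H$, under polynomial maps of bounded degree. By Wick's formula, $M_\ell(G-G')\in\mathcal T(\mathbb R^d,d)$ for $G,G'\in\mathcal G$ and $\ell\le4k-2$.

Fix $\nu=G-G'$, and let $\mathcal M$ be the span of the matrices $S$ at the atoms of $G$ and $G'$. For a subspace $E$ of dimension $r$, apply Lemma 2(ii) to their compressions to $E$, and put
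$$B_E=r^{-1/2}\Pi_E,\qquad y_E(A)=r^{-1/2}\operatorname{tr}(A\Pi_{E\ominus V_E}).$$
Then $\|B_E\|_F=1$ and
$$|y_E(A)|\le\|A\|_F,\qquad|y_E(A)-\langle B_E,A\rangle|\lesssim r^{-1/2}\|A\|_F.\tag{4}$$

**Proposition 3.** *Let $U,E_1,\dots,E_m$ be subspaces, with $0\le m\le k^2$. Let $r_i=\dim E_i$ and $1\le r_0\le r_1\le\dots\le r_m$. Put $H_i=U+E_1+\dots+E_i$ and $B^\alpha=\bigotimes_jB_{E_j}^{\otimes\alpha_j}$. Suppose that*
$$|\langle M_\ell(\nu),T\otimes B^\alpha\rangle|\le\eta\sqrt{wr_i}\,\|T\|\tag{5}$$
*for all $0\le i\le m$, all $w$ and $\alpha$, and all $T\in\mathcal T(H_i,w)$, whenever the total order $\ell$ is at most $4k-2$. Then, for all $\alpha$, all $\ell\le4k-2$ and all $u\in U$ with $|u|\le2$,*
$$\big|\partial_{y_{E_1}}^{\alpha_1}\cdots\partial_{y_{E_m}}^{\alpha_m}Q_\ell(u)\big|\lesssim\sqrt{r_0}\,\eta.$$

The proof is in Appendix A.4. With $\eta\asymp n^{-1/2}$, condition (5) asks only for the accuracy available for a family with $wr_i$ parameters. The conclusion does not involve the large dimensions $r_1,\dots,r_m$.

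## 4 Construction of the Estimator

Define Hermite tensors by $e^{y^\top z-|z|^2/2}=\sum_\ell\langle\mathsf H_\ell(y),z^{\otimes\ell}\rangle$. Then $\mathbb E_G\mathsf H_\ell(Y)=M_\ell(G)$. We use the following standard median-of-means bound (compare Depersin, 2024), proved in Appendix A.5.

**Lemma 3.** *For $\ell\le4k-2$ and $G\in\mathcal G$, we have $\mathbb E_G\langle T,\mathsf H_\ell(Y)\rangle^2\lesssim\|T\|^2$. Let $\mathcal T$ be a set of order-$\ell$ tensors that is the image of $\mathbb R^N$ under a polynomial map of bounded degree, and let $t\ge1$. There are estimates $\widehat m(T)$ such that, with probability at least $1-e^{-t}$,*
$$|\widehat m(T)-\langle T,M_\ell(G)\rangle|\le C\|T\|\sqrt{(N+t)/n}\qquad\text{for all }T\in\mathcal T.\tag{6}$$

A candidate $G'$ *passes the test* for $\mathcal T$ if (6) holds with $G'$ and $2C$ in place of $G$ and $C$. A union of such sets is tested piece by piece. We take $t$ to be a large constant times $\log n$.

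Assume $d\le n$ and that $n$ is large, and split the sample into two halves.

1. Using the first half, choose $G_0\in\mathcal G$ that passes the tests for $\mathcal T(\mathbb R^d,1)$ and $\mathcal T(\mathbb R^d,d)$. Let $V$ and $\mathcal L$ be given by Proposition 2.
2. Fix an orthonormal basis of $\mathcal L$. For each basis matrix and its negative, order the eigenvectors by decreasing eigenvalue, and list the spans of the first $r$ of them for $1\le r\le d$. Add $\mathbb R^d$ to the list. Put $r_0=\lceil\log^2n\rceil$. Let $\mathcal E$ contain the listed spaces of dimension at least $r_0$, and let $U$ be the sum of $V$ and the other listed spaces.
3. Using the second half, form the tests for $\{T\otimes B^\alpha:T\in\mathcal T(H_i,w)\}$, for all $E_1,\dots,E_m\in\mathcal E$ and all $i,w,\alpha$ as in Proposition 3.
4. Let $\widehat M_\ell$ be the average of $\mathsf H_\ell(Y)$ over the second half. Among the candidates in $\mathcal G$ that pass all tests from steps 1 and 3, let $\widehat G$ minimize, to within $n^{-1/2}$,
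$$\max_{\ell\le4k-2}\big\|\Pi_V^{\otimes\ell}\big(M_\ell(G')-\widehat M_\ell\big)\big\|.$$

If no candidate passes, report $\delta_{(0,I)}$. When (6) holds, every candidate close enough to $G$ passes. All choices can therefore be made from a countable dense subset of $\mathcal G$, which ensures measurability.

The listed spaces form boundedly many increasing chains, so $\dim U\lesssim r_0$ and $|\mathcal E|\lesssim d$. In particular, the number of tests is polynomial in $n$.

## 5 Conclusion

For mixtures of at most $k$ Gaussians with atoms in a geodesic ball, the minimax transport rate is the univariate rate plus the fourth root of the ratio of parameter dimension to sample size, capped at one. There are no logarithmic factors. Shifted slices make it possible to apply univariate moment inequalities to covariance differences that ordinary slices barely register.

The result has several limitations. The constants are not explicit, and $k$ is fixed. The geodesic ball bounds $\log\Sigma$ in Frobenius norm, so we do not cover all covariances with bounded eigenvalues. The estimator requires an exhaustive search. Finally, Corollary 1 averages over the prior, and does not assert posterior contraction at every $G$.

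## References

Ananyan, T. and Hochster, M. (2020). Small subalgebras of polynomial rings and Stillman's conjecture. *J. Amer. Math. Soc.* 33.

arXiv:2612.49006. Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67.

Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Delon, J. and Desolneux, A. (2020). A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.* 13.

Depersin, J. (2024). Robust subgaussian estimation with VC-dimension. *Ann. Inst. H. Poincaré Probab. Statist.* 60.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

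Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *STOC*.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.

Liu, A. and Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. *STOC*.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Nguyen, K. and Mueller, P. (2024). Summarizing Bayesian nonparametric mixture posterior – sliced optimal transport metrics for Gaussian mixtures. arXiv:2411.14674.

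Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## A Appendices

### A.1 Proof of Proposition 1

In this proof, $\nu$ is a list of at most $N$ points of a bounded subset of $\mathbb R^2$, with real weights. Constants depend on $N$ and that set. Put $\|\nu\|=\max_{\ell\le q}|m_\ell(\nu)|$. A bounded translation changes $\|\nu\|$ by at most a constant factor. The dilation $(a,c)\mapsto(sa,s^2c)$ multiplies $\rho$ by $s$ and $m_\ell$ by $s^\ell$.

**Step 1: $|m_\ell(\nu)|\le C_\ell\|\nu\|$ for every $\ell$.** The vectors $(h_\ell(a_j,c_j))_{j\le N}$ generate a module over the polynomial ring in the $a_j$ and $c_j$. By Hilbert's basis theorem, those with $\ell\le q'$ already generate it, for some $q'$. Hence $|m_\ell|\le C_\ell\max_{i\le q'}|m_i|$. If the claim fails, there is a sequence $\nu_t$ with $\max_{i\le q'}|m_i(\nu_t)|=1$ and $\|\nu_t\|\to0$.

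Fix $c_0>\sup|c|$, and let $f_t$ be the density of $\int\mathcal N(a,c+c_0)\,d\nu_t$. Its moments are a fixed invertible triangular transform of the $m_\ell(\nu_t)$. Along a subsequence, $\Lambda(g)=\lim\int gf_t$ exists for every polynomial $g$. The functional $\Lambda$ is nonzero and vanishes in degrees at most $q$.

A nonzero linear combination of $N$ Gaussian densities with distinct variances has at most $2N-2$ real zeros (Kalai et al., 2010). By perturbing the variances, $f_t$ has at most $q$ sign changes. Choose polynomials $b_t$ of degree at most $q$, with unit coefficient norm, such that $b_tf_t\ge0$. Pass to a limit $b\ne0$. Cauchy–Schwarz gives
$$\Lambda(bg)^2\le\Lambda(b)\Lambda(bg^2)=0.$$
Division by $b$ with remainder now shows that $\Lambda=0$, a contradiction.

**Step 2: if a set $A$ of points is at $\rho$-distance at least $1/N$ from the others, then $\|\nu|_A\|\lesssim\|\nu\|$.** Otherwise take a violating sequence in which all points converge. Group the points by their limits $(a_i,c_i)$, so that $A$ is a union of groups. Normalize the largest norm of a group to one. Then $\|\nu_t\|\to0$.

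Recenter group $i$ at its limit. It lies within distance $s_t\to0$ of the origin. Step 1 and dilation show that its moments of order $\ell>q$ are $O(s_t^{\ell-q})$. Along a subsequence, its generating series therefore converges coefficientwise to a polynomial $b_i$. Some $b_i$ is nonzero, and
$$\sum_ib_i(\zeta)e^{a_i\zeta+c_i\zeta^2/2}=0.$$
Comparing growth as $\zeta\to+\infty$ gives a contradiction.

**Step 3: if $A$ is at distance at least $s$ from the other points, then $|\nu(A)|\min(1,s)^q\lesssim\|\nu\|$.** We use induction on the number of points, with $q$ fixed. The claim is immediate if $A$ or its complement is empty. Otherwise let $s_0\ge s$ be the diameter. Move one point to the origin and dilate by $1/s_0$. The norm becomes $\lesssim s_0^{-q}\|\nu\|$, and the points split into two nonempty sets at distance at least $1/N$. Apply Step 2 and then the induction hypothesis to each set. This gives $|\nu(A)|(s/s_0)^q\lesssim s_0^{-q}\|\nu\|$.

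**Step 4: the coupling.** Let $\nu=\gamma-\gamma'$, and take a minimum spanning tree of the support points. Removing an edge $e$ of length $\rho_e$ leaves a set $A_e$ at distance $\rho_e$ from its complement. Transport along the tree gives a coupling that sends mass $|\nu(A_e)|$ through $e$. Paths have fewer than $N$ edges, so
$$\int\rho^q\,d\pi\le N^q\sum_e|\nu(A_e)|\rho_e^q\lesssim\|\nu\|.\qquad\square$$

### A.2 Proofs of Lemmas 1 and 2

**Lemma 1.** For $t>0$, the set $K_t=\{A\in\mathcal S:\tau_r^*(A)+t\|A\|_*\le1\}$ is compact and spans $\mathcal S$. Choose a basis $(A_i)$ from $K_t$ with maximal absolute determinant. By Cramer's rule, every element of $K_t$ has coefficients in $[-1,1]$ in this basis.

Let $V_t$ be the sum of the row spaces of best rank-$r$ approximations to the $A_i$. Then $\|A_i\Pi_{V_t}^\perp\|_*\le1$. By homogeneity,
$$\|A\Pi_{V_t}^\perp\|_*\le m\{\tau_r^*(A)+t\|A\|_*\}\qquad(A\in\mathcal S).$$
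Let $t\to0$ along a sequence for which the projections converge. $\square$

**Lemma 2.** Fix $x$. Let $Z$ be the real span of the vectors representing $\lambda$ and the vectors $S_j\operatorname{Re}x$ and $S_j\operatorname{Im}x$. Then $\dim Z\le D/2$. By the chain rule, every real symmetric $B$ that vanishes on $Z$ satisfies
$$\langle B,\nabla^2f(x)\rangle=2\,\partial_{\langle B,\cdot\rangle}f(x).\tag{7}$$

(i) The matrix $A-\Pi_Z^\perp A\Pi_Z^\perp$ has rank at most $D$. Hence $|\varphi(A)|\le\|\Pi_Z^\perp A\Pi_Z^\perp\|_*$ on $\mathcal M$. By Hahn–Banach, $\varphi=\langle B,\cdot\rangle$ on $\mathcal M$ for a symmetric $B$ that vanishes on $Z$ and has dual norm at most one. Apply (7).

(ii) Take $V_E$ from Lemma 1 for $\mathcal M$, with rank $D$ and the operator norm. Put $Z'=Z+V_E$ and $\psi(A)=\operatorname{tr}(A\Pi_{Z'\ominus V_E})$. Equation (7) with $B=\Pi_{Z'}^\perp$ gives
$$\tfrac12\operatorname{tr}\nabla^2f(x)=\tfrac12\langle\Pi_{Z'},\nabla^2f(x)\rangle+\partial_\varphi f(x)-\partial_\psi f(x).$$
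The first term on the right is $\lesssim\|\nabla^2f(x)\|_{\mathrm{op}}$ in absolute value, since $\dim Z'\lesssim1$. So is the last, by (i), because
$$|\psi(A)|\le D\|A\Pi_{V_E}^\perp\|_{\mathrm{op}}\lesssim\tau_D^{\mathrm{op}}(A)\qquad(A\in\mathcal M).\qquad\square$$

### A.3 Proof of Proposition 2

Let $\mathcal S$ be the span of the matrices $S$ at the atoms of $G_0$. Apply Lemma 1 to $\mathcal S$ with rank $2kD$ and the operator norm. Let $V$ be spanned by the resulting subspace and the means of $G_0$. Put
$$\mathcal L=\mathcal S+\{A=A^\top:A=\Pi_VA\Pi_V\}.$$

Given $G$, let $\mathcal M\supset\mathcal S$ be the span of the matrices $S$ of both measures. Let $V_1$ be given by Lemma 1 for $\mathcal M$, with rank $D$ and the operator norm. Then $\dim V_1\le2kD$. For unit vectors $x,v$ with $v\perp V$, and $A\in\mathcal S$,
$$|x^\top Av|\le k\,\tau_{2kD}^{\mathrm{op}}(A)\le k\|A\Pi_{V_1}^\perp\|_{\mathrm{op}}.$$
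The right side is a seminorm on $\mathcal M$. By Hahn–Banach, there is a functional $\varphi_{x,v}$ on $\mathcal M$ such that
$$\varphi_{x,v}(A)=x^\top Av\ \text{ on }\mathcal S,\qquad|\varphi_{x,v}|\lesssim\tau_D^{\mathrm{op}}\ \text{ on }\mathcal M.$$

**Low-rank directions.** Define three functions of an atom:
$$a=v^\top\mu,\qquad b=x^\top Sv-\varphi_{x,v}(S),\qquad c=v^\top Sv-\varphi_{v,v}(S).$$
All three are bounded, and they vanish at the atoms of $G_0$. Also put $a'=x^\top\mu$ and $c'=x^\top Sx$.

For a homogeneous polynomial of bounded degree, polarization bounds the operator norm of its Hessian on the unit ball by a constant times its supremum there. Apply Lemma 2(i) repeatedly in (3), with $z=sx+tv$ and $\varphi=-2st\varphi_{x,v}-t^2\varphi_{v,v}$. For $|s|,|t|\le1$ and $\ell\le2k$, this gives
$$\Big|\int h_\ell\big(sa'+ta,\ s^2c'+2stb+t^2c\big)\,d\nu\Big|\lesssim\varepsilon_1.\tag{8}$$
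At $(s,t)=(0,1)$, the slice of $G_0$ is a point mass at the origin. Proposition 1 with $N=k+1$, followed by Jensen's inequality, yields
$$\int(a^2+|c|)\,dG\lesssim\varepsilon_1^{1/k}.\tag{9}$$
Choose $v$ along $\Pi_V^\perp\mu$ for each of the at most $k$ atoms in turn, and sum. This proves the first claim.

For $\ell=4$, the coefficient of $s^2t^2$ in the integrand of (8) is
$$\tfrac14(a'^2+c')(a^2+c)+a'ab+\tfrac12b^2.$$
It vanishes under $G_0$, so its integral under $G$ is $O(\varepsilon_1)$. Using (9) and $|a'ab|\le b^2/4+a'^2a^2$, we obtain
$$\int\{x^\top Sv-\varphi_{x,v}(S)\}^2\,dG\lesssim\varepsilon_1^{1/k}.\tag{10}$$

**High-rank directions.** Suppose $|\varphi|\le\tau_D^F$ on $\mathcal M$, and write $\partial_\varphi Q_4(z)=z^\top Az$ with $A$ symmetric. For a standard complex Gaussian vector $z$, Lemma 2(i) gives
$$2\|A\|_F^2=\mathbb E|z^\top Az|^2\le\tfrac14\mathbb E\|\nabla^2Q_4(z)\|_F^2=72\|M_4(\nu)\|^2.$$
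A second application gives $|\partial_\varphi^2Q_4|\le\|A\|_F$. Since $\partial_\varphi^2Q_4=\frac14\int\varphi(S)^2d\nu$,
$$\Big|\int\varphi(S)^2\,d\nu\Big|\le24\,\varepsilon_2.\tag{11}$$

**General directions.** Let $B\perp\mathcal L$ be symmetric with $\|B\|_F=1$. Let $V_2$ be the sum of $V$ and the subspace from Lemma 1 for $\mathcal M$, with rank $D$ and the Frobenius norm. Put $B_0=\Pi_{V_2}^\perp B\Pi_{V_2}^\perp$.

The matrix $B-B_0$ has bounded rank, bounded norm and a zero $V\times V$ block. The singular value decomposition of $(I+\Pi_V)(B-B_0)\Pi_V^\perp$ therefore gives, for symmetric $A$,
$$\langle B-B_0,A\rangle=\sum_i\sigma_i\,x_i^\top Av_i.$$
There are boundedly many terms, the $\sigma_i$ are bounded, and $x_i,v_i$ are unit vectors with $v_i\perp V$.

Set $\varphi=\langle B_0,\cdot\rangle+\sum_i\sigma_i\varphi_{x_i,v_i}$. Then $|\varphi|\lesssim\tau_D^F$ on $\mathcal M$, and $\varphi=\langle B,\cdot\rangle=0$ on $\mathcal S$. By (11), $\int\varphi(S)^2dG\lesssim\varepsilon_2$. The difference $\langle B,S\rangle-\varphi(S)$ is controlled by (10). Hence
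$$\int\langle B,S\rangle^2\,dG\lesssim\varepsilon_1^{1/k}+\varepsilon_2.$$
Choose $B$ along the component of $S$ orthogonal to $\mathcal L$ for each atom in turn, and sum. $\square$

### A.4 Proof of Proposition 3

Fix $u$ and $\ell$. For $x_i\in E_i$, let $f(x_1,\dots,x_m)$ be the average of $Q_\ell(u\pm x_1\pm\dots\pm x_m)$ over all signs. It is even in each $x_i$. It is also a polynomial in the generators $x_i^\top\mu_j$, $x_i^\top S_ju$ and $x_i^\top S_jx_{i'}$, where $j$ indexes the atoms. Call any polynomial in these generators *admissible*.

With the other variables frozen, an admissible polynomial has the form (2) in $x_i$. Let $\partial_i$ denote $\partial_{y_{E_i}}$ acting in that variable. It preserves admissibility. The quantity to be bounded is $\partial_1^{\alpha_1}\cdots\partial_m^{\alpha_m}f(0)$.

Put $\beta_i=r_i^{-1/2}$ and $L_i=\frac12\beta_i\operatorname{tr}\nabla_i^2$. We will replace each $\partial_i$ by $L_i$, which contracts the moment tensor with $B_{E_i}$.

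**Step 1: Gaussian norms.** Let $\xi_i$ be independent standard Gaussian vectors in $E_i$. For a polynomial $g$ of bounded degree with values in a normed space, define
$$\|g\|_\circ=\sup_{s\in[0,1]^m}\Big(\mathbb E\big\|g(s_1\sqrt{\beta_1}\,\xi_1,\dots,s_m\sqrt{\beta_m}\,\xi_m)\big\|^2\Big)^{1/2}.$$
For scalar $g$, put $[g]_i=\beta_i\|\nabla_i^2g\|_\circ$, where matrices carry the operator norm. Setting a variable to zero does not increase $\|\cdot\|_\circ$. By Lagrange interpolation in $s$, replacing $[0,1]^m$ by another fixed cube changes $\|\cdot\|_\circ$ by at most a constant factor. We claim that
$$\|L_ig\|_\circ\lesssim\|g\|_\circ,\qquad[g]_i\lesssim\|g\|_\circ,\qquad\|(\partial_i-L_i)g\|_\circ\lesssim[g]_i.\tag{12}$$
The first bound holds for vector-valued $g$, the second for scalar $g$, and the third for admissible $g$.

For the first, note that $e^{tL_i}$ averages over an added $\mathcal N(0,t\beta_i\Pi_{E_i})$ variable. Jensen's inequality and the cube $[0,2]^m$ give $\|e^{tL_i}g\|_\circ\lesssim\|g\|_\circ$ for $0\le t\le1$. This expression is a polynomial in $t$ whose linear coefficient is $L_ig$, so interpolation gives the bound.

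For the second, use the cube $[\frac12,1]^m$. Hermite expansion gives $\mathbb E\|\nabla^2\Phi\|_F^2\le(\deg\Phi)^2\,\mathbb E\Phi^2$ for a polynomial $\Phi$ of a standard Gaussian vector, and the bound follows. The third bound is Lemma 2(ii).

Since $L_i$ commutes with $\nabla_i^2$, (12) implies $[\partial_ig]_i\lesssim[g]_i$ for admissible $g$. The identity $\partial_i^a-L_i^a=\sum_{b<a}L_i^{a-1-b}(\partial_i-L_i)\partial_i^b$ then gives
$$\|(\partial_i^a-L_i^a)g\|_\circ\lesssim[g]_i.\tag{13}$$

**Step 2: removing variables, largest dimension first.** Put $f_m=g_m=f$, and define
$$f_{i-1}=(\partial_i^{\alpha_i}f_i)|_{x_i=0},\qquad g_{i-1}=(L_i^{\alpha_i}g_i)|_{x_i=0}.$$
Each $f_i$ is admissible. By (12) and (13),
$$\|f_{i-1}-g_{i-1}\|_\circ\lesssim[f_i]_i+\|f_i-g_i\|_\circ\lesssim[g_i]_i+\|f_i-g_i\|_\circ.$$
Thus $|f_0|\lesssim|g_0|+\sum_i[g_i]_i$. The number $g_0$ is a bounded multiple of $M_\ell(\nu)$ contracted with $B^\alpha$ and copies of $u$. Condition (5) with $i=0$ and $w=1$ gives $|g_0|\lesssim\sqrt{r_0}\,\eta$. It remains to prove $[g_i]_i\lesssim\eta$.

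**Step 3: the Hessian.** Expand $\nabla_i^2g_i(s_1\sqrt{\beta_1}\xi_1,\dots,s_i\sqrt{\beta_i}\xi_i)$ in Hermite tensors of $\xi_1,\dots,\xi_i$. Up to powers of $s_j\sqrt{\beta_j}$, the coefficients are derivatives at zero of $e^{\sum_js_j^2L_j}g_i$. The expansion is therefore a sum of boundedly many terms, with bounded coefficients, of the form
$$\Big(\prod_{j\le i}\beta_j^{n_j/2}\Big)\,\Xi,\qquad\Xi=T\big[\mathsf H_{n_1}(\xi_1),\dots,\mathsf H_{n_i}(\xi_i)\big].$$
Here $T$ is obtained by contracting $M_\ell(\nu)$ with some $u^{\otimes a}\otimes B^{\alpha'}$ and projecting the result onto $E_1^{\otimes n_1}\otimes\dots\otimes E_i^{\otimes n_i}\otimes E_i^{\otimes2}$. The last two indices remain free in $\Xi$.

Because $g_i$ is even in each variable, every $n_j$ is even. Let $w=\max\{r_j:n_j>0\}$, with $w=1$ if all $n_j$ vanish. Then $\prod_j\beta_j^{n_j/2}\le w^{-1/2}$. Since $\beta_i=r_i^{-1/2}$, it suffices to show that
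$$(\mathbb E\|\Xi\|_{\mathrm{op}}^2)^{1/2}\lesssim\eta\sqrt{wr_i}.\tag{14}$$

Like $M_\ell(\nu)$, the tensor $T$ is a sum of at most $2k(4k-2)!$ products of vectors and matrices. If both free indices of a product lie in the same matrix, that product contributes a random multiple of a fixed matrix to $\Xi$. Otherwise, each free index lies in a vector, or in a matrix whose other index belongs to some $E_j$ with $n_j>0$. Such a matrix has rank at most $w$. Hence
$$\Xi\in\mathcal A+W_0\otimes W_0,$$
where the matrix space $\mathcal A$ and the subspace $W_0\subset E_i$ are deterministic, $\dim\mathcal A\lesssim1$, and $\dim W_0\lesssim w$.

A finite net in the unit sphere of $\Pi_{W_0}^\perp\mathcal A\Pi_{W_0}^\perp$ gives boundedly many pairs of unit vectors in $E_i\ominus W_0$ that determine the operator norm on that space within a factor of two. Let $W$ be spanned by these vectors, $W_0$, $\mathcal AW_0$ and $\mathcal A^\top W_0$. Then $\dim W\lesssim w$ and
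$$\|\Xi\|_{\mathrm{op}}\le\|\Xi\Pi_{W_0}\|_{\mathrm{op}}+\|\Pi_{W_0}\Xi\|_{\mathrm{op}}+\|\Pi_{W_0}^\perp\Xi\Pi_{W_0}^\perp\|_{\mathrm{op}}\le4\|\Pi_W\Xi\Pi_W\|_F.$$
Let $T_W$ be $T$ with its two free indices projected onto $W$. Orthogonality of Hermite tensors gives $\mathbb E\|\Pi_W\Xi\Pi_W\|_F^2\le\|T_W\|^2$.

Every index of $T_W$ lies in a subspace of $H_i$ of dimension $\lesssim w$. Therefore $T_W\otimes u^{\otimes a}\in\mathcal T(H_i,w')$ for some $w'\lesssim w$. By (5),
$$\|T_W\|^2=\langle M_\ell(\nu),T_W\otimes u^{\otimes a}\otimes B^{\alpha'}\rangle\lesssim\eta\sqrt{wr_i}\,\|T_W\|.$$
This proves (14). $\square$

### A.5 Proof of Lemma 3

Under $\mathcal N(\mu,\Sigma)$, the generating function of $\mathbb E[\mathsf H_\ell\otimes\mathsf H_{\ell'}]$ is
$$e^{\mu^\top z+z^\top Sz/2}\,e^{\mu^\top z'+z'^\top Sz'/2}\,e^{z^\top\Sigma z'}.$$
Thus $\mathbb E\langle T,\mathsf H_\ell\rangle^2$ is a bounded combination of terms $\langle T_1,\Sigma^{\otimes j}T_2\rangle$. Here $T_1$ and $T_2$ are contractions of the symmetrization of $T$ with copies of $\mu$ and $S$. Each term is $\lesssim\|T\|^2$, since $|\mu|$, $\|S\|_F$ and $\|\Sigma\|_{\mathrm{op}}$ are bounded.

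Put $b=\lceil C_0(N+t)\rceil$. If $b>n$, take $\widehat m=0$. Otherwise form $b$ blocks of size $\lfloor n/b\rfloor$, and let $\widehat m(T)$ be a median of the block averages of $\langle T,\mathsf H_\ell(Y)\rangle$.

Call a block bad for $T$ if its squared error exceeds $C_1\|T\|^2b/n$. For large $C_1$, this has probability at most $1/8$. Badness is a polynomial inequality of bounded degree in $N$ parameters. Warren's theorem (1968) bounds the number of sign patterns of $s\ge N$ such polynomials by $(Cs/N)^N$. The bad events therefore have VC dimension $\lesssim N$.

The expected supremum over $T$ of the fraction of bad blocks is thus at most $1/8+C\sqrt{N/b}\le1/4$, for large $C_0$. By the bounded differences inequality, the supremum is below $1/2$ with probability at least $1-e^{-b/8}\ge1-e^{-t}$. On that event, (6) holds. $\square$

### A.6 Proof of the Upper Bounds in Theorems 1 and 2

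The losses are bounded on $\mathcal G$ and increase with $p$. We may therefore assume that $p=2$, $d\le n$ and $n$ is large.

By Lemma 3 and a union bound, (6) holds for all tests with probability at least $1-1/n$. The remaining event contributes $O(1/n)$ to each risk, which is negligible. On the good event, Proposition 2 applies to both $G$ and $\widehat G$, with
$$\varepsilon_1\asymp\sqrt{(d+\log n)/n},\qquad\varepsilon_2\asymp\sqrt{(d^2+\log n)/n}.$$
For $\varepsilon_1$, use the test tensor $z^{\otimes\ell}$. For $\varepsilon_2$, use the fourth moment difference itself.

From now on let $\nu=G-\widehat G$. Since $\dim H_i+\log n\lesssim r_i$, condition (5) holds with $\eta\asymp n^{-1/2}$ for every choice of subspaces from $\mathcal E$. Put
$$\widehat\eta=n^{-1/2}+\max_{\ell\le4k-2}\big\|\Pi_V^{\otimes\ell}\big(M_\ell(G)-\widehat M_\ell\big)\big\|.$$
Step 4 of the construction gives $|Q_\ell(v)|\lesssim\widehat\eta$ on the unit ball of $V$. Also $\mathbb E\widehat\eta\lesssim n^{-1/2}$, because $V$ has bounded dimension and is independent of the second half of the sample.

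**Step 1: a seminorm that controls the covariances.** Put $\kappa=\sqrt{r_0}\asymp\log n$ and
$$\|A\|_{\mathcal E}=\|\Pi_UA\Pi_U\|_{\mathrm{op}}+\max_{E\in\mathcal E}|y_E(A)|,$$
where an empty maximum is zero.

Take a basis matrix of $\mathcal L$, or its negative. Let $\sigma_1\ge\dots\ge\sigma_d\ge\sigma_{d+1}=0$ be the eigenvalues of its positive part, padded by a final zero. That positive part equals $\sum_r(\sigma_r-\sigma_{r+1})\sqrt r\,B_{E(r)}$, where $E(r)$ is the corresponding listed space of dimension $r$. Its coefficients satisfy
$$\sum_r(\sigma_r-\sigma_{r+1})\sqrt r\le\sum_r\frac{\sigma_r}{\sqrt r}\le\sqrt{1+\log d}.$$
If $r<r_0$, then $|\langle B_{E(r)},A\rangle|\le\kappa\|\Pi_UA\Pi_U\|_{\mathrm{op}}$. If $r\ge r_0$, we use (4). It follows that
$$\|A\|_F\le\operatorname{dist}_F(A,\mathcal L)+C\kappa^{3/2}\|A\|_{\mathcal E}+C\kappa^{-1/2}\|A\|_F.$$
For large $n$ the last term can be absorbed. Since $\mathbb R^d$ is also a listed space, we obtain
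$$\|A\|_F\lesssim\operatorname{dist}_F(A,\mathcal L)+\kappa^{3/2}\|A\|_{\mathcal E},\qquad\frac{|\operatorname{tr}A|}{\sqrt d}\lesssim\kappa\|A\|_{\mathcal E}+\frac{\|A\|_F}{\sqrt d}.\tag{15}$$

**Step 2: a family of slices.** There are at most $k^2$ pairs $(\theta,\theta')$ consisting of an atom of $G$ and an atom of $\widehat G$. For each pair, choose $E\in\mathcal E$ maximizing $|y_E(S-S')|$. Order the chosen spaces by dimension as $E_1,\dots,E_m$, with $m=0$ if $\mathcal E$ is empty. Consider the slices $P_{u,\varphi}$ with
$$u=v+\frac{v'}{\kappa},\qquad\varphi=\frac1\kappa\sum_it_i\,y_{E_i}.$$
Here $v$ and $v'$ range over the unit balls of $V$ and $U$, and $t\in[-1,1]^m$. These slices map all atoms into a fixed bounded set.

By Proposition 3, each term of (3) with $i\ge1$ is $O(\eta)$. The same proposition with $\alpha=0$, together with polarization, gives $|Q_\ell(u)-Q_\ell(v)|\lesssim\eta$. Therefore every slice in the family satisfies
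$$\max_{\ell\le4k-2}|m_\ell(P_{u,\varphi}\sharp\nu)|\lesssim\widehat\eta.\tag{16}$$

**Step 3: one slice for all pairs.** Given $N$ polynomials of degree at most two on a compact convex set, there is a point at which each has at least $c_N>0$ times its maximal modulus. To see this, discard those that vanish on the set and normalize the other maxima to one. Parametrize the convex hull of the maximizers by a standard simplex. The normalized tuples of quadratic functions on this simplex form a compact set. On that set, the maximal modulus of their product is continuous and positive, which proves the claim.

Apply this to the coordinate differences $a-a'$ and $c-c'$ of all pairs, as functions of $(v,v',t)$. We obtain one slice for which every pair satisfies
$$|a-a'|\gtrsim|\Pi_V(\mu-\mu')|,\qquad|c-c'|\gtrsim\kappa^{-2}\|S-S'\|_{\mathcal E}.$$

**Step 4: the coupling.** Apply Proposition 1 with $N=2k$ to this slice, using (16). Lift the resulting coupling to a coupling $\pi$ of $G$ and $\widehat G$. Put $\widehat\delta=\widehat\eta^{1/(4k-2)}$. Since $4k-2\ge4$, the $L^2(\pi)$ norms of $a-a'$ and $c-c'$ are $\lesssim\widehat\delta$ and $\lesssim\widehat\delta^2$, respectively. Proposition 2 and (15) now give the following bounds in $L^2(\pi)$:
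$$\begin{aligned}
|\mu-\mu'|&\lesssim\widehat\delta+\varepsilon_1^{1/(2k)},\\
\|S-S'\|_F&\lesssim\kappa^4\widehat\delta^2+\varepsilon_1^{1/(2k)}+\varepsilon_2^{1/2},\\
d^{-1/2}|\operatorname{tr}(S-S')|&\lesssim\kappa^4\widehat\delta^2+\varepsilon_1^{1/(2k)}+(\varepsilon_2/d)^{1/2}.
\end{aligned}\tag{17}$$

Write $\delta=n^{-1/(8k-4)}$. Jensen's inequality gives $\mathbb E\widehat\delta\lesssim\delta$ and $\kappa^4\mathbb E\widehat\delta^2\lesssim\kappa^4\delta^2\lesssim\delta$. Moreover,
$$\varepsilon_1^{1/(2k)}\lesssim(d/n)^{1/(4k)}+\delta,\qquad\varepsilon_2^{1/2}\lesssim(d^2/n)^{1/4}+\delta,\qquad(\varepsilon_2/d)^{1/2}\lesssim\delta.$$
Finally,
$$(d/n)^{1/(4k)}=\delta^{\,1-1/(2k)}\big\{(d^2/n)^{1/4}\big\}^{1/(2k)}\le\delta+(d^2/n)^{1/4}.$$
Together with (1), this proves the upper bound in Theorem 1.

For Theorem 2, use $\pi$ in every projection. A uniform unit vector $e\in\mathbb R^N$ satisfies $\mathbb E\langle e,x\rangle^2=|x|^2/N$, which gives the bound for $\mathrm{SW}_2$. For symmetric $A$ we also have
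$$\mathbb E(v^\top Av)^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{d(d+2)}.$$
The squares of $\text{Mix-SW}_2$ and $\text{SMix-W}_2$ are therefore bounded by a constant times
$$\int\Big\{\frac{|\mu-\mu'|^2}{d}+\frac{\|S-S'\|_F^2+|\operatorname{tr}(S-S')|^2}{d^2}\Big\}\,d\pi.$$
Substituting (17) completes the proof. $\square$

### A.7 Proof of the Lower Bounds in Theorems 1 and 2

**Comparing losses.** A uniform unit vector $e\in\mathbb R^N$ satisfies $\mathbb P(|\langle e,x\rangle|<t|x|/\sqrt N)\le Ct$. Take a union bound over the pairs of atoms, as in Doss et al. (2023, Lemma 3.1), and lift couplings of the projected measures. This gives $\mathrm{SW}_1\gtrsim W_1/d$ on $\mathcal G$.

Applying the same bound first to $v$ and then to $\omega$ shows that $\text{Mix-SW}_1$ and $\text{SMix-W}_1$ are $\gtrsim d^{-1/2}W_1^\mu$. Here $W_1^\mu\le W_1$ is the Wasserstein distance between the distributions of the means. It remains to construct testing problems separated in $W_1$ or $W_1^\mu$.

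For a unit vector $v$ and small $t$, embed $(a,c)$ into $\Theta$ as $(tav,\ I+t^2c\,vv^\top)$. Let $\phi$ be the $\mathcal N(0,I)$ density. If $f$ is the mixture density of an embedded signed measure $\gamma$, Hermite expansion gives
$$\int f^2/\phi=\sum_\ell\ell!\,m_\ell(\gamma)^2t^{2\ell},\tag{18}$$
and the series converges for small $t$.

**The term $n^{-1/(8k-4)}$.** This bound is known in fixed dimension; see Nguyen et al. (2026) and the references there. We include a construction that separates the means.

We build signed measures with $N$ atoms for which, with $q=2N-2$, we have $m_0=\dots=m_{q-1}=0\ne m_q$. We also require $(m_0,\dots,m_{q-1})$ to be a submersion in the weights and atoms. For $N=2$, take $\delta_{(0,1)}-\delta_{(0,0)}$.

Given such a measure $\gamma_0$, choose a smooth family $\gamma_b$, for $b\in\mathbb R^q$ near zero, with $m_\ell(\gamma_b)=b_\ell$ for $\ell<q$. Fix either sign $\varsigma=\pm1$. Write $h_\ell(a)=h_\ell(a,-1)$, the Hermite polynomial of degree $\ell$ divided by $\ell!$.

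By interlacing, $h_q$ alternates in sign on the zeros of $h_{q+1}$. Choose a zero $a_0$ such that $\lambda_0=-\varsigma h_q(a_0)/m_q(\gamma_0)>0$. If $q\ge4$, we can take $a_0\ne0$. Let $\gamma_b^s$ be the dilation of $\gamma_b$ by $s$, and set
$$\gamma'=\lambda s^{-q}\gamma_b^s+\varsigma\,\delta_{(a,-1)},\qquad b_\ell=-\varsigma s^{q-\ell}h_\ell(a)/\lambda.$$
Then $m_\ell(\gamma')=0$ for $\ell<q$, and
$$m_{q+j}(\gamma')=\lambda s^jm_{q+j}(\gamma_b)+\varsigma h_{q+j}(a),\qquad j=0,1,2.$$
These expressions are smooth at $(s,\lambda,a)=(0,\lambda_0,a_0)$. There the first two vanish and the third does not. The Jacobian of the first two in $(\lambda,a)$ has determinant $\varsigma m_q(\gamma_0)h_q(a_0)\ne0$.

The implicit function theorem gives the required $(N+1)$-atom measure for small $s>0$. The submersion property persists: free variation of $b$ controls the first $q$ moments, and $(\lambda,a)$ then controls the next two.

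Continue until there are $k$ atoms of each sign. In the last step $q\ge4$, so for small $s$ the new atom has a different mean from all the others. Normalize the two parts, and translate so that every $c$ is positive. We obtain two probability measures with at most $k$ atoms, different distributions of means, and equal $m_\ell$ for $\ell<4k-2$.

Embed them at scale $t$. Each component density is at least $(1+t^2c)^{-1/2}e^{-a^2/(2c)}\phi$. By (18), the two mixtures have $\chi^2$-divergence $\lesssim t^{8k-4}$, while $W_1^\mu\asymp t$. Le Cam's two-point method with $t\asymp n^{-1/(8k-4)}$ gives the bound.

For bounded $d$ this term dominates the other two, so assume that $d$ is large. For large $N$, the unit sphere of $\mathbb R^N$ contains $e^{c_1N}$ points with $|x\pm x'|\ge1/2$ for all distinct pairs, where $c_1>0$ is absolute.

**The term $(d^2/n)^{1/4}$.** Let $A$ range over such a set in the space of symmetric matrices, and put
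$$G_A=\tfrac12\delta_{(0,I+tA)}+\tfrac12\delta_{(0,I-tA)}.$$
For small $t$, these measures lie in $\mathcal G$ and are $\gtrsim t$ apart in $W_1$. Gaussian integration gives
$$\chi^2(F_{G_A}\,\|\,\phi)=\tfrac12\det(I-t^2A^2)^{-1/2}+\tfrac12\det(I+t^2A^2)^{-1/2}-1\lesssim t^4.$$
Fano's inequality applies with $t\asymp\min\{1,(d^2/n)^{1/4}\}$. This completes Theorem 1 and the claim for $\mathrm{SW}_p$.

**The term $(d/n)^{1/(4k)}$.** We use the hidden-direction construction of Diakonikolas et al. (2017); the resulting rate is that of Bui (2026). Let $a$ follow the $k$-point Gauss–Hermite quadrature of $\mathcal N(0,1)$, and let $c=-1$. Then $m_\ell=0$ for $1\le\ell<2k$.

Embed this measure along each $v$ in a separated set in $\mathbb R^d$. By (18), each mixture has $\chi^2$-divergence $\lesssim t^{4k}$ from $\phi$. Distinct members are $\gtrsim t$ apart in $W_1^\mu$. Fano's inequality with $t\asymp(d/n)^{1/(4k)}$ completes Theorem 2. $\square$

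### A.8 Proof of Corollary 1

Let $\widehat G$ attain the upper bound, and put $\bar e=M^{-1}\sum_j\mathcal D(G_j,\widehat G)$. By the choice of $i^\star$ and the triangle inequality,
$$\mathcal D(G_{i^\star},\widehat G)\le\bar e+\frac1M\sum_j\mathcal D(G_{i^\star},G_j)\le\bar e+\frac1{M^2}\sum_{i,j}\mathcal D(G_i,G_j)\le3\bar e.$$
Each $G_j$ has the same joint law with the data as $G$ does. Hence
$$\mathbb E\,\mathcal D(G_{i^\star},G)\le4\,\mathbb E\,\mathcal D(\widehat G,G)\lesssim\mathcal R(\mathcal D).$$
The converse follows from the uniform priors on the finite families in Appendix A.7. $\square$
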